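\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tow}{tow}

\title{Propagation of a Local Stimulus in Spiking Networks\\ with Elephant Reinforcement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how far a sustained stimulus travels in the one-dimensional
spiking network with Elephant-reinforced thresholds of Najman, Papageorgiou
and da Silveira. The network starts at rest, a single neuron receives Poisson
input, and the leakage rate and threshold coefficient are positive. For memory
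parameter $0<p\le3/4$, every neuron of $\mathbb Z$ fires infinitely often, but
the distance reached by time $t$ is $\log^*t$, the inverse of the tower
function, up to an error with exponential tails uniformly in $t$. Activating a
ring of $N$ neurons then takes a tower of exponentials of height $N/2+O(1)$ in
probability. For $0<p<3/4$, the neuron at a fixed distance $j$ almost surely
fires $(\log_{j+1}t)^{2+o(1)}$ times, where $\log_n$ is the $n$-fold
logarithm. For $3/4<p<1$, only finitely many neurons ever fire, and we find
the order of growth of every unbounded spike count.
\end{abstract}

\section{Introduction}

A neuron exposed to a constant stimulus usually responds less and less. This
adaptation, and its effect on the signal that the neuron transmits, has been
modelled through slow currents and through moving thresholds
\cite{BendaHerz,BendaMalerLongtin}. In a network, the output of one adapting
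neuron is the input of the next. Whether activity can pass through many
successive neurons is a classical question \cite{Diesmann}, and it becomes
delicate when every transmitted spike changes the excitability of the
transmitting cell.

The stochastic framework of Galves and L\"ocherbach \cite{GL} allows such
questions to be treated rigorously. For its one-dimensional version with a
hard threshold and leakage, Ferrari, Galves, Grigorescu and L\"ocherbach
\cite{FGGL} proved a phase transition, and Andr\'e \cite{Andre} proved
metastability at small leakage. The thresholds in these works are fixed.
Signal transmission along a driven chain of recovering nodes was studied, in a
different model, by van den Berg and T\'oth \cite{BergToth}.

Long memory can be introduced through the Elephant random walk of Sch\"utz and
Trimper \cite{SchutzTrimper}. This walk is diffusive for memory parameter
$p<3/4$ and superdiffusive for $p>3/4$ \cite{Bercu,CGS}, and it is recurrent
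exactly when $p\le3/4$ \cite{ColettiPapageorgiou}. Its zeros were studied by
Bertoin \cite{Bertoin} and Fang \cite{Fang}, and its superdiffusive limit by
Gu\'erin, Laulin and Raschel \cite{GLR}.

Our starting point is the model of Najman, Papageorgiou and da Silveira
\cite{NPS}, in which the threshold of each neuron follows the positive part of
an Elephant walk that makes one step per spike. A related model with
reinforced synapses appears in \cite{Papageorgiou}. The theorems of \cite{NPS}
concern the network without input and its replica mean-field version.
Sustained input is examined there by simulation, with all neurons stimulated
at the same rate, so that no propagation is involved. We stimulate only one
neuron and ask how far its activity has spread by time $t$. We know of no
earlier result on this question.

Throughout, the network starts at rest, the threshold coefficient, leakage
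rate and input rate are positive, and $0<p<1$. Let $R(t)$ be the position of
the rightmost neuron of $\mathbb Z$ that has fired by time $t$, and let
$\log^*t$ be the number of logarithms needed to bring $t$ down to a value at
most one. For $p\le3/4$ we prove that
\[
\Prob\bigl(|R(t)-\log^*t|>k\bigr)\le Ce^{-ck}
\]
uniformly in $t$ (Theorem~\ref{thm:range}). The stimulus thus reaches every
neuron, but each additional neuron costs one more exponentiation of time,
whatever the values of the parameters. For $p<3/4$ we also describe the
activity behind the front: the neuron at a fixed distance $j$ fires
$(\log_{j+1}t)^{2+o(1)}$ times (Theorem~\ref{thm:profile}). For $p>3/4$
propagation stops. The neurons that keep firing, and their spike counts, are
then constrained by the signs of the superdiffusive limits
(Theorem~\ref{thm:super}).

The source of the logarithms is simple. Among $m$ spikes of a neuron, the
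longest run that escapes the leakage of its neighbour has length $O(\log m)$,
and this limits the threshold that the neighbour can overcome. Since spikes
also travel backwards, we turn this observation into an upper bound by a
maximum principle. The lower bound is the main difficulty. A neuron with a
high threshold can only be moved by a burst, and a burst is readily produced
when the two preceding neurons have low thresholds \emph{at the same time}.
Recurrence of the individual walks does not provide this, because their time
scales differ exponentially and are set by the network itself. We show that
the worst-case probability $\delta_j$ of transmission across the $j$th synapse
satisfies $\delta_j\ge c\,(\log(2/\delta_{j-1}))^{-4}$. This recursion keeps
$\delta_j$ bounded away from zero at all distances, which is what gives an
error of order one.

Tight fluctuations around $\log^*$ were obtained by Alsmeyer, Kabluchko and
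Marynych \cite{AKM} for a leader-election procedure in which each round takes
a logarithm of the number of players. The rounds there use independent
randomness, whereas here all stages run simultaneously and interact in both
directions.

\section{The locally stimulated network}

Each neuron $j\in\mathbb Z$ has a potential $V_j\in\{0,1,\ldots\}$, a
reinforcement variable $S_j\in\mathbb Z$ and a counter $K_j\ge1$, with
$|S_j|\le K_j$. As in \cite{NPS}, its potential is reset to zero at rate
$\gamma$, and it fires at rate $\mathbf 1_{\{V_j>\alpha S_j^+\}}$. A spike of
$j$ resets $V_j$, adds one to $V_{j-1}$, $V_{j+1}$ and $K_j$, and changes
$S_j$ by $\pm1$ with probabilities
\[
q^\pm(S_j,K_j)=\frac12\pm\frac a2\,\frac{S_j}{K_j},
\qquad a=2p-1 .
\]
In addition, $V_0$ increases by one at the times of a Poisson process of rate
$\eta$. We always assume
\[
\alpha,\gamma,\eta>0,\qquad 0<p<1 .
\]
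Unless another initial state is specified, we use the resting state of the
driven experiments in \cite{NPS}:
\[
V_j(0)=0,\qquad S_j(0)=K_j(0)=1 .
\]
Thus $K_j(t)-1$ is the number of spikes of $j$ up to time $t$. Write
\[
M_j(t)=\max_{u\le t}S_j(u),
\qquad
R(t)=\max\bigl(\{0\}\cup\{j:K_j(t)>1\}\bigr).
\]
By symmetry, statements about $j\ge0$ have counterparts for $j\le0$.

The potential needed to fire is $h(S_j)$, where
$h(s)=\lfloor\alpha s^+\rfloor+1$. Put $s_*=\lceil1/\alpha\rceil$. We call a
neuron \emph{sensitive} when $S_j<s_*$, that is, when $h(S_j)=1$. In
particular $h(s_*)\ge2$.

Let $\log_n$ be the $n$-fold logarithm, and set
\[
\tow(0)=1,\qquad \tow(n+1)=e^{\tow(n)},\qquad
\log^*t=\min\{n\ge0:t\le\tow(n)\}.
\]
The positive constants $c,C$ depend only on $\alpha,\gamma,\eta,p$ and may
change from line to line.

\subsection{Two constructions}

Let $(W_j(k))_{k\ge1}$, $j\in\mathbb Z$, be independent walks with $W_j(1)=1$
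and transition probabilities $q^\pm$. In both constructions,
$S_j(t)=W_j(K_j(t))$.

\paragraph{Clock construction.}
Give each neuron a Poisson leak clock of rate $\gamma$ and a Poisson firing
clock of rate one, independently of each other, of the input and of the walks.
A ring of the firing clock produces a spike if $V_j\ge h(S_j)$. Given the past
at a stopping time, the unused parts of the walks are independent Elephant
walks started from the current pairs $(S_j,K_j)$, and they are independent of
the future of the clocks. We may also condition on the entire walks without
changing the law of the clocks.

\paragraph{Stack construction.}
Here the randomness is indexed by spikes, in the spirit of
\cite{DiaconisFulton}. Let $E_{i,k}$, $k\ge1$, be independent exponential
variables of mean one. Neuron $i$ emits its $k$th spike when the time it has
spent in $\{V_i\ge h(S_i)\}$ since its previous spike (or since time zero)
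reaches $E_{i,k}$. The leak clock of $j$ is the union of three streams of rate
$\gamma/3$. One is an ordinary Poisson process, and one is attached to each
neighbour $i$. The stream attached to $i$ is restarted at every spike of $i$,
using a fresh independent Poisson process. Let $\Lambda_{i,j,k}$ be the first
point of the process used after the $k$th spike of $i$. By lack of memory,
this construction has the same law as the first.

\medskip
For $j\ge1$, the first spike of $j$ occurs at least $E_{j,1}$ after the first
spike of $j-1$, and similarly on the left. Only finitely many neurons
therefore fire in bounded time, and the process is non-explosive. The same
holds from any state with finitely many positive potentials. All states below
are of this kind.

\subsection{Doublets and bursts}

A spike of $j$ \emph{starts an $i$-doublet} if $j$ fires again before the leak
clock of $i$ next rings. Put $r=(2+\eta)/(2+\eta+\gamma)<1$.

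\begin{lemma}\label{lem:doublet}
Given the walks and the past, a spike of $j$ that leaves $S_j=g$ starts an
$i$-doublet with probability at most $r^{h(g)}\le r^{\alpha g^+}$.
\end{lemma}

\begin{proof}
After the spike $V_j=0$, so $j$ must receive $h(g)$ inputs before a clock of
rate $\gamma$ rings. Its inputs arrive at rate at most $2+\eta$.
\end{proof}

On the other hand, two adjacent sensitive neurons can excite each other
repeatedly.

\begin{lemma}\label{lem:burst}
There is $\theta_0\in(0,1)$ with the following property. Let $j\ge0$ and
$H\ge1$ be integers, and condition on the walks and on the past at a finite
stopping time. Suppose that $h(S_{j+1})\le H$, and that $j$ is sensitive and
will be so after each of its next $H$ spikes. If $j\ge1$, suppose that $j-1$
has the same property and that $V_{j-1}+V_j>0$. Then, with probability at
least $\theta_0^H$, neuron $j+1$ fires after at most $H$ further spikes
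of~$j$.
\end{lemma}

\begin{proof}
For $j\ge1$, prescribe the next rings among the six clocks of $j-1,j,j+1$.
The firing clocks of $j-1$ and $j$ ring alternately, beginning with a neuron
of positive potential, until that of $j$ has rung $H$ times. Then the firing
clock of $j+1$ rings. Events elsewhere can only increase these three
potentials, so every prescribed ring is a spike. For $j=0$, use the clocks of
$0$ and $1$, and replace the spikes of $j-1$ by external inputs. In both cases
there are at most $2H+1$ prescribed rings, each of conditional probability at
least $\min\{1,\eta\}/(3+3\gamma+\eta)$.
\end{proof}

We next bound the length of bursts. In the stack construction, if
$\Lambda_{i,j,k}<E_{i,k+1}$, then the leak clock of $j$ rings after the $k$th
spike of $i$ and before the next one. Let $B_i(x)-1$ be the length of the
longest run of consecutive indices $1\le k\le x$ for which this inequality
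fails, maximized over $j=i\pm1$. Up to time $t$, neuron $i$ then never
accounts for more than $B_i(K_i(t))$ units of the potential of a neighbour.

\begin{lemma}\label{lem:runs}
There is $C_1$ such that, for $z\ge2$,
\begin{equation}\label{eq:runs}
\Prob\bigl(B_i(x)>C_1\log x\text{ for some }x\ge z\bigr)\le C/z .
\end{equation}
For $j\ne0$ and $t\ge0$,
\begin{equation}\label{eq:height}
M_j(t)\le1+\frac{B_{j-1}(K_{j-1}(t))+B_{j+1}(K_{j+1}(t))}{\alpha}.
\end{equation}
Almost surely, $M_0(t)\le C\log t$ for all large $t$.
\end{lemma}

\begin{proof}
For fixed $i,j$, the failures are independent and have probability
$3/(3+\gamma)$. For large $C_1$, a union bound gives
$\Prob(B_i(x)>C_1\log x)\le Cx^{-2}$. Summing over integers $x$ proves
\eqref{eq:runs}. To reach a level $s\ge2$, a neuron must fire from level
$s-1$, with potential greater than $\alpha(s-1)$. This gives
\eqref{eq:height}. At the origin we must add the longest run of external
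inputs uninterrupted by the ordinary leak stream. By the same union bound,
this is eventually at most $C\log t$. Finally, $K_{\pm1}(t)\le2t$ eventually.
\end{proof}

\section{Estimates for the reinforcement variable}

Let $W$ be one of the walks, and write $\Prob_{s,k}$ for its law when started
from $W(k)=s$. Each step has either sign with conditional probability at least
$\min\{p,1-p\}$. We need only rough bounds, but those of the first lemma must
be uniform in the starting point. Sharper results on zeros can be found in
\cite{Bertoin,Fang}. Comparison with simple random walk was used for the
planar Elephant walk by Curien and Laulin \cite{CurienLaulin}.

\begin{lemma}\label{lem:local}
Let $D\ge1$ be an integer.
\begin{enumerate}
\item[(a)] Under $\Prob_{s,k}$, the law of the next $D$ steps is within total
variation distance $C\sqrt{D(s^2+D)}/k$ of that of simple random walk.
\item[(b)] If $s\le s_*$, then
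$\Prob_{s,k}(W(k+i)<s_*\text{ for }1\le i\le D)\ge cD^{-2}$.
\item[(c)] If $g\ge1$ and $k\ge g^3$, then under $\Prob_{g,k}$ the walk hits
zero within $g^2$ steps with probability at least $c$.
\item[(d)] From any starting point, the expected number of visits to a level
$g>s_*$ before the next visit to $s_*$ is at most $Cg^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $X$ be simple random walk started from $s$. Since $|a|<1$ and
$|X_i|\le k+i$, its relative entropy with respect to the Elephant walk is
\[
-\frac12\sum_{i=0}^{D-1}\E\log\Bigl(1-\frac{a^2X_i^2}{(k+i)^2}\Bigr)
\le\frac{CD(s^2+D)}{k^2}.
\]
Apply Pinsker's inequality.

(b) After prescribing $s_*+1$ downward steps, we may assume $s\le-1$ and
$k\ge2$. Let $A$ be the event that the next $D$ positions are negative. Away
from zero, the conditional mean of $|W(u+1)|$ is $(1+a/u)|W(u)|$. Hence
\[
(|s|+D)\,\Prob_{s,k}(A)\ge\E_{s,k}\bigl[|W(k+D)|\mathbf 1_A\bigr]
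=|s|\prod_{u=k}^{k+D-1}\Bigl(1+\frac au\Bigr)
\ge|s|\,\frac{k-1}{k+D-1}.
\]
It follows that $\Prob_{s,k}(A)\ge(D+1)^{-2}$.

(c) For large $g$, use (a) with $D=g^2$; the error is at most $C/g$. For
bounded $g$, prescribe $g$ downward steps.

(d) There are at most $g^3$ visits with counter below $g^3$. By (c), each
later visit is followed within $g^2$ steps by a visit to $s_*$ with
probability at least $c$. The later visits therefore contribute at most
$Cg^2$.
\end{proof}

For $m\ge1$, define
\[
\sigma(m)=\inf\{k:W(k)\ge m\},
\qquad
\nu(m)=\inf\bigl\{k:\#\{2\le u\le k:W(u)=s_*\}\ge m\bigr\}.
\]
The corresponding quantities for $W_j$ are $\sigma_j(m)$ and $\nu_j(m)$.

\begin{lemma}\label{lem:global}
If $p\le3/4$, then for $z\ge2$,
\begin{equation}\label{eq:global}
\Prob\bigl(\sigma(m)\vee\nu(m)>e^{(\log m)^3}\text{ for some }m\ge z\bigr)
\le C(\log z)^{-1/3}.
\end{equation}
If $p<3/4$, then almost surely $\sigma(m)=m^{2+o(1)}$ and
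$\nu(m)\le m^{2+o(1)}$.
\end{lemma}

\begin{proof}
We begin with a standard supermartingale argument; compare
\cite[Chapter~17]{LevinPeres}. Put
\[
\beta_k=\prod_{u=1}^{k-1}\Bigl(1+\frac{a^+}{u}\Bigr),
\qquad Y_k=\frac{|W(k)|}{\beta_k},
\qquad v_k=\sum_{u=1}^k\beta_u^{-2}.
\]
Then $v_k$ is of order $k^{1-2a^+}$ for $p<3/4$ and of order $\log(2k)$ for
$p=3/4$. The identity $\E W(k+1)^2=(1+2a/k)\E W(k)^2+1$ gives
$\E Y_k^2\le v_k$.

Away from zero, $Y$ is a supermartingale. Its upward jumps are at most one,
and the conditional variance of $Y_{u+1}$ is at least
$(1-a^2)\beta_{u+1}^{-2}$. Fix $H\ge1$, start at time $k$, and stop when $Y=0$
or $Y\ge H$. The second alternative has probability at most $\sqrt{v_k}/H$. On
$\{Y_k<H\}$, the stopped process $(H-Y)^2$ is bounded by $H^2$, and its drift
is at least the conditional variance of $Y$. Thus the probability of not
stopping by time $n>k$ is at most $CH^2/(v_n-v_k)$. Taking
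$H=v_k^{1/6}v_n^{1/3}$ yields
\[
\Prob(W\text{ has no zero in }[k,n])\le C(v_k/v_n)^{1/3},
\]
the bound being trivial when $v_n<2v_k$.

In $D$ steps, simple random walk from zero reaches $m$ and visits $s_*$ at
least $m$ times, except with probability at most $Cm/\sqrt D$. Applying
Lemma~\ref{lem:local}(a) at the first zero from time $k$ onward, we obtain
\begin{equation}\label{eq:three}
\Prob\bigl(\sigma(m)\vee\nu(m)>n+D\bigr)
\le C\Bigl[(v_k/v_n)^{1/3}+\frac Dk+\frac m{\sqrt D}\Bigr].
\end{equation}
For large $m$, take $D,k,n$ to be the integer parts of
$m^4,m^5,e^{(\log m)^2}$. The right-hand side is at most $C(\log m)^{-1/3}$.
Sum over the values $m=\exp(2^i)\ge z$ and use monotonicity in $m$. Since
$2e^{4(\log m)^2}\le e^{(\log m)^3}$ for large $m$, this proves
\eqref{eq:global}.

For $p<3/4$, take instead the integer parts of
$m^{2+\varepsilon},m^{2+2\varepsilon},m^{2+3\varepsilon}$. Then
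\eqref{eq:three} is summable along $m=2^i$, which gives both almost sure upper
bounds. The lower bound on $\sigma$ follows from the law of the iterated
logarithm \cite{Bercu,CGS}, by which $|W(k)|=O(\sqrt{k\log\log k})$ almost
surely for $p<3/4$.
\end{proof}

\section{Uniform transmission across a synapse}

In this section the initial state $x$ is arbitrary. Let $\tau_j$ be the first
spike time of $j$, and let $\rho_j$ be the time of its first spike that leaves
$S_j=s_*$. Both may be infinite, and $\infty\le\infty$ is regarded as true.
For integers $j\ge0$ and $H\ge1$, define
\[
\delta_j(H)=\inf\bigl\{\Prob_x(\tau_{j+1}\le\rho_j):
x\text{ satisfies }V_j=0,\ S_j=s_*,\ h(S_{j+1})\le H\bigr\}.
\]
No condition is placed on the neurons between $j$ and the stimulus.

\begin{proposition}\label{prop:transmission}
For every $p\in(0,1)$ there is $\theta\in(0,\theta_0]$ such that
\[
\delta_j(H)\ge\theta^H\qquad\text{for all }j\ge0\text{ and }H\ge1.
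\]
\end{proposition}

\begin{proof}
Write $\delta_j=\delta_j(h(s_*))$.

\medskip\noindent
\textbf{Step 1: The stimulated neuron.}
By Lemma~\ref{lem:local}(b), the next $H+1$ positions of $W_0$ are below $s_*$
with probability at least $cH^{-2}$. Condition on walks with this property. If
$\tau_1\le\tau_0$, then $\tau_1\le\rho_0$. Otherwise apply
Lemma~\ref{lem:burst} at time $\tau_0$. This gives
\begin{equation}\label{eq:base}
\delta_0(H)\ge cH^{-2}\theta_0^H .
\end{equation}

\medskip\noindent
\textbf{Step 2: The state of $j-1$ when $j$ fires.}
Let $j\ge1$, assume $\delta_{j-1}>0$, and start from a state allowed in the
definition of $\delta_j(H)$. Before $\tau_j$ we have $S_j=s_*$. Every spike of
$j-1$ before $\tau_j$ that leaves $S_{j-1}=s_*$ therefore produces a state
allowed in the definition of $\delta_{j-1}$. By the strong Markov property,
the expected number of such spikes is at most $1/\delta_{j-1}$. Apply
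Lemma~\ref{lem:local}(d) at time zero and at each of them. For $g>s_*$ we get
\begin{equation}\label{eq:green}
\E_x\,\#\{\text{spikes of $j-1$ before $\tau_j$ that leave }S_{j-1}=g\}
\le Cg^3/\delta_{j-1}.
\end{equation}

For integers $G\ge G_0>s_*$, call a spike of $j-1$ \emph{exceptional} if it
leaves $(S_{j-1},K_{j-1})=(g,k)$ with $g\ge G$, or with $g\ge G_0$ and
$k<(g+1)^3$. By \eqref{eq:green} and Lemma~\ref{lem:doublet}, the expected
number of exceptional spikes before $\tau_j$ that start a $j$-doublet is at
most
\[
\frac C{\delta_{j-1}}\sum_{g\ge G}g^3r^{\alpha g}
+\sum_{g\ge G_0}(g+1)^3r^{\alpha g}.
\]
This is at most $1/2$ for a suitable constant $G_0$ and some $G\ge G_0$ with
\begin{equation}\label{eq:G}
G\le C\log(2/\delta_{j-1}).
\end{equation}

Suppose that $\tau_j<\tau_{j+1}$. Neuron $j$ starts with zero potential, needs
at least two units, and receives them only from $j-1$. Hence the last two
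spikes of $j-1$ in $(0,\tau_j)$ exist and form a $j$-doublet. If the first of
them is not exceptional, then at time $\tau_j$,
\begin{equation}\label{eq:good}
S_{j-1}\le G_0,
\qquad\text{or}\qquad
S_{j-1}\le G\ \text{ and }\ K_{j-1}\ge S_{j-1}^3 .
\end{equation}
Thus, with probability at least $1/2$, either $\tau_{j+1}\le\tau_j$, or
$\tau_j<\tau_{j+1}$ and \eqref{eq:good} holds. In the first case
$\tau_{j+1}\le\rho_j$ already.

\medskip\noindent
\textbf{Step 3: Two sensitive neurons at the same time.}
In the second case, condition on the past at $\tau_j$, without revealing the
step of $W_j$ made at that time. Consider the following independent events.
\begin{enumerate}
\item[(i)] The walk $W_{j-1}$ is below $s_*$ after at most $G^2$ further steps
(possibly none), and from the first such moment it stays below $s_*$ for $H$
more steps.
\item[(ii)] The next $G^2+H+1$ positions of $W_j$, beginning with the one
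reached at $\tau_j$, are below $s_*$.
\end{enumerate}
By \eqref{eq:good} and Lemma~\ref{lem:local}(b),(c), event (i) has probability
at least $cH^{-2}$; when $S_{j-1}\le G_0$, prescribed downward steps replace
(c). Event (ii) has probability at least $cG^{-4}H^{-2}$ by
Lemma~\ref{lem:local}(b).

Condition on walks satisfying (i) and (ii), and let $\tau'$ be the first time,
from $\tau_j$ onward, at which $j-1$ is sensitive. Every spike of $j$ requires
a new input. By (i), neuron $j$ therefore fires at most $G^2$ times after
$\tau_j$ and up to $\tau'\wedge\tau_{j+1}$. By (ii), it does not return to
$s_*$ during this period. If $\tau_{j+1}\le\tau'$, it follows that
$\tau_{j+1}\le\rho_j$.

Otherwise $\tau'$ is finite. At that time one of $j-1$ and $j$ has just fired,
so the other has positive potential. Both are sensitive and remain so after
each of their next $H$ spikes, and $S_{j+1}$ has not changed.
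Lemma~\ref{lem:burst} gives $\tau_{j+1}\le\rho_j$ with conditional probability
at least $\theta_0^H$. Together with \eqref{eq:G}, this proves
\begin{equation}\label{eq:recursion}
\boxed{\;
\delta_j(H)\ge\frac{c\,H^{-4}\theta_0^H}{(\log(2/\delta_{j-1}))^{4}}.\;}
\end{equation}

\medskip\noindent
\textbf{Step 4: Closing the recursion.}
Taking $H=h(s_*)$ gives $\delta_j\ge c_1(\log(2/\delta_{j-1}))^{-4}$, with
$c_1$ independent of $j$. Choose $\delta\in(0,\delta_0]$ so small that
$\delta(\log(2/\delta))^4\le c_1$. By induction, $\delta_j\ge\delta$ for every
$j$. The proposition now follows from \eqref{eq:base} and
\eqref{eq:recursion}.
\end{proof}

Every return of $S_{j-1}$ to $s_*$ is thus a fresh opportunity for $j$ to
fire. We now go back to the resting initial state and count these
opportunities. For an integer $m$, set
\[
A_0(m)=m,\qquad
A_j(m)=\inf\{t:K_{j-1}(t)\ge\nu_{j-1}(m)\},\quad j\ge1 .
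\]

\begin{corollary}\label{cor:trials}
There is $\kappa\in(0,1]$ such that, for all $j\ge0$ and $m\ge2$,
\[
\Prob\bigl(A_j(m)<\infty,\ M_j(A_j(m))\le\kappa\log m,\
K_j(A_j(m))\le\sqrt m\bigr)\le Cm^{-2}.
\]
In particular,
$\Prob(A_j(m)<\infty,\ K_j(A_j(m))\le\kappa\log m)\le Cm^{-2}$.
\end{corollary}

\begin{proof}
Put $H=h(\kappa\log m)$. For $j\ge1$, consider the $m-1$ trials that start at
the times $A_j(i)$, $1\le i<m$. Declare trial $i$ a failure if
$A_j(i+1)<\infty$, $h(S_j(A_j(i)))\le H$, and $j$ does not fire between
$A_j(i)$ and $A_j(i+1)$. By Proposition~\ref{prop:transmission}, each trial
succeeds with conditional probability at least $\theta^H$.

For $j=0$, use $\lfloor m/H\rfloor$ consecutive time intervals of length $H$.
Such a trial succeeds if each of its unit subintervals contains no leak at $0$
and contains an external input followed by a ring of the firing clock of $0$.
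After decreasing $\theta$, this has probability at least $\theta^H$. A success
forces a spike whenever $h(S_0)\le H$ at the start of the trial.

In both cases, the event in the statement allows at most $\sqrt m$ successes.
Choose $\kappa$ so that $\theta^H\ge\theta m^{-1/4}$ for all $m$. For large
$m$, the number of successes dominates a binomial variable of mean at least
$cm^{3/4}/\log m$, and Chernoff's bound applies. The last assertion follows
from $M_j\le K_j$ and $\kappa\log m\le\sqrt m$.
\end{proof}

\section{Unbounded propagation in the recurrent regime}

\subsection{The distance reached by the stimulus}

\begin{theorem}\label{thm:range}
Let $\alpha,\gamma,\eta>0$ and $0<p\le3/4$, and start the network on
$\mathbb Z$ at rest. Almost surely, every neuron fires infinitely often. For
all $t\ge1$ and $k\ge1$,
\[
\boxed{\;\Prob\bigl(|R(t)-\log^*t|>k\bigr)\le Ce^{-ck}.\;}
\]
Moreover, $R(t)=\log^*t+O(\log\log^*t)$ almost surely as $t\to\infty$.
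\end{theorem}

\begin{proof}
Write $L=\log^*t$. It suffices to consider large integers $k$.

\medskip\noindent
\textbf{Step 1: The lower bound.}
For large $x$, let $m=\lfloor\exp((\log x)^{1/3})\rfloor$, so that
$\kappa\log m\ge(\log x)^{1/4}$. By \eqref{eq:global}, $\nu_{j-1}(m)\le x$
except with probability at most $C(\log x)^{-1/9}$. If
$\nu_{j-1}(m)\le x\le K_{j-1}(t)$, then $A_j(m)\le t$.
Corollary~\ref{cor:trials} therefore gives, for $j\ge1$,
\begin{equation}\label{eq:onestep}
\Prob\bigl(K_{j-1}(t)\ge x,\ K_j(t)<(\log x)^{1/4}\bigr)
\le C(\log x)^{-1/9}.
\end{equation}
It also gives the same bound for $\Prob(K_0(t)<(\log x)^{1/4})$ when $t\ge x$.

Put $x_n=\tow(n)^{1/5}$. Then $(\log x_{n+1})^{1/4}\ge x_n$ for $n\ge3$.
Suppose that $L\ge k+2$. Since $t\ge x_{L-1}$, we can apply these bounds to
the neurons $0,1,\ldots,L-2-k$ with $x=x_{L-1},x_{L-2},\ldots,x_{k+1}$,
respectively. We obtain
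\begin{equation}\label{eq:lower}
\Prob\bigl(K_{L-2-k}(t)<x_k\bigr)
\le C\sum_{n>k}(\log x_n)^{-1/9}\le C\tow(k)^{-1/9}.
\end{equation}
Hence $\Prob(R(t)<L-2-k)\le C\tow(k)^{-1/9}$, a bound that is trivial when
$L<k+2$. Fixing $j$ and taking $k=L-2-j$ in \eqref{eq:lower} also shows that
$K_j(t)\to\infty$ in probability, and thus almost surely by monotonicity.

\medskip\noindent
\textbf{Step 2: A maximum principle.}
Use the stack construction, and put
\[
C_2=2+2C_1/\alpha,\qquad F(x)=\exp\bigl((\log\log x)^4\bigr).
\]
Let $Z_i$ be the least integer $z\ge3$ such that
\[
B_i(x)\le C_1\log x\quad\text{and}\quad\sigma_i(C_2\log x)\le F(x)
\qquad\text{for all }x\ge z .
\]
The $Z_i$ are i.i.d., and they do not involve the first firing delays
$E_{i,1}$. By \eqref{eq:runs} and \eqref{eq:global},
$\Prob(Z_i>z)\le C(\log\log z)^{-1/3}$. If $j\ge1$ and
\[
x\ge\max\{K_{j-1}(t),K_{j+1}(t),Z_{j-1},Z_j,Z_{j+1}\},
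\]
then \eqref{eq:height} implies
\begin{equation}\label{eq:compress}
M_j(t)<C_2\log x,
\qquad
K_j(t)<\sigma_j(C_2\log x)\le F(x).
\end{equation}

For $n\ge4$, let $y_n=\exp(\tow(n-1)^5)$. Then $y_n\ge\tow(n)$ and
$F(y_{n+1})\le y_n$. Define
\[
\ell_j=\min\{n\ge4:K_j(t)\le y_n\},
\qquad
z_j=\min\{n\ge4:Z_j\le y_n\},
\]
and $w_j=\max\{z_{j-1},z_j,z_{j+1}\}$. Since
$\Prob(z_j>n)\le C\tow(n-2)^{-1/3}$, the $z_j$ have all exponential moments.
By \eqref{eq:compress},
\[
\ell_j\le\max\{\ell_{j-1}-1,\ \ell_{j+1}-1,\ w_j\},\qquad j\ge1 .
\]
Thus, if $\ell_j>w_j$, some neighbour of $j$ has a strictly larger value of
$\ell$. Fix $0\le b<j$ and follow such neighbours from $j$, stopping at $b$ or
at a site $i$ with $\ell_i\le w_i$. The path must stop, because $\ell$ is
bounded at time $t$. Consequently,
\begin{equation}\label{eq:maximum}
\ell_j\le\max\Bigl\{\ell_b-(j-b),\ \sup_{i\in\mathbb Z}
\bigl(w_i-|i-j|\bigr)\Bigr\}.
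\end{equation}
The supremum is almost surely finite and does not depend on $t$.

\medskip\noindent
\textbf{Step 3: Neurons with a bounded number of spikes.}
Choose an integer $n_1\ge4$ with $\E e^{6(z_0-n_1)^+}\le e^{1/12}$. Call $j$
\emph{quiet} if the supremum in \eqref{eq:maximum} is at most $n_1$. Let
\[
J=\{L+k,\ldots,L+3k-1\}.
\]
The probability that a site at distance more than $k$ from $J$ prevents some
site of $J$ from being quiet is at most
$2\sum_{d>k}\Prob(w_0>d)\le Ce^{-k}$. Each of the other $4k$ sites $i$
prevents at most $2(w_i-n_1)^+$ sites from being quiet. Their total effect is
at most $6\sum_i(z_i-n_1)^+$, where the sum has $4k+2\le6k$ terms. By the
exponential Markov inequality, this exceeds $k$ with probability at most
$e^{-k/2}$. Hence $J$ contains at least $k$ quiet sites, except with
probability at most $Ce^{-ck}$.

Since $\E K_0(t)\le1+t$, we also have
\[
\Prob(\ell_0>L+k)\le\frac{1+\tow(L)}{\tow(L+k)}\le Ce^{-k}.
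\]
On $\{\ell_0\le L+k\}$, inequality \eqref{eq:maximum} with $b=0$ shows that
every quiet $j\in J$ satisfies $K_j(t)\le y_{n_1}$.

\medskip\noindent
\textbf{Step 4: Stopping the front.}
Put $\Gamma_j=\sum_{1\le u\le y_{n_1}}\Lambda_{j,j+1,u}$. For $j\ge0$, neuron
$j+1$ receives input only from $j$ until its own first spike. If
$K_j(t)\le y_{n_1}$, its potential is therefore positive for a total time at
most $\Gamma_j$ before that spike and before $t$. If also
$E_{j+1,1}>\Gamma_j$, then $R(t)\le j$.

The $\Gamma_j$ are i.i.d. Choose a constant $\Gamma$ with
$\Prob(\Gamma_j>\Gamma)\le1/8$. Except with probability at most $e^{-ck}$, no
more than $k/2$ sites of $J$ have $\Gamma_j>\Gamma$. By Step~3, the set of
quiet $j\in J$ with $\Gamma_j\le\Gamma$ then has at least $k/2$ elements,
except with probability at most $Ce^{-ck}$. This set is independent of the
family $(E_{i,1})_{i\in\mathbb Z}$. It follows that
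\[
\Prob(R(t)\ge L+3k)
\le\Prob(\ell_0>L+k)+Ce^{-ck}+(1-e^{-\Gamma})^{k/2}.
\]
Together with Step~1, this proves the tail bound. The almost sure statement
follows from the Borel--Cantelli lemma at the times $\tow(n)$ and the
monotonicity of $R$.
\end{proof}

\begin{remark}
For $\alpha<1$, resting neurons are sensitive. The first spike of a neuron is
then relayed through $k$ further neurons within time $k$ with probability at
least $c^k$. By Theorem~\ref{thm:range}, a neuron within bounded distance of
$\log^*t$ fires before $t/2$ with probability at least $1/2$. Hence
$\liminf_{t\to\infty}\Prob(R(t)>\log^*t+k)\ge c^k$, and the exponential form
of the bound cannot be improved. When $\alpha=0$, the same relay can be
attempted repeatedly from the origin, which gives $R(t)\ge c\log t$ with
probability tending to one. The $\log^*$ law is therefore an effect of
reinforcement.
\end{remark}

The theorem transfers to the finite geometry of \cite{NPS}.

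\begin{corollary}
Under the assumptions of Theorem~\ref{thm:range}, replace $\mathbb Z$ by a
ring of $N\ge3$ neurons, one of which is stimulated. Let $T_N$ be the first
time by which all neurons have fired. Then, uniformly in $N$,
\[
\Prob\bigl(|\log^*T_N-N/2|>k\bigr)\le Ce^{-ck}.
\]
\end{corollary}

\begin{proof}
The ring and the line can be coupled until a neuron at distance
$\lfloor N/2\rfloor-1$ from the origin fires. Thus
$\Prob(T_N\le t)\le2\,\Prob(R(t)\ge\lfloor N/2\rfloor-1)$, which gives the
lower tail. The proof of Proposition~\ref{prop:transmission} applies unchanged
on the ring for $0\le j\le N-2$. Step~1 above can therefore be run in both
directions, with $t=\tow(\lceil N/2\rceil+2+k)$. It shows that all neurons
have fired by time $t$, except with probability at most $C\tow(k)^{-1/9}$.
\end{proof}

\subsection{Activity at a fixed distance}

\begin{theorem}\label{thm:profile}
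Let $\alpha,\gamma,\eta>0$ and $0<p<3/4$, and start the network on $\mathbb Z$
at rest. Almost surely, for every fixed $j$ and all sufficiently large $t$,
\[
c\log_{|j|+1}t\le M_j(t)\le C\log_{|j|+1}t,
\]
with $c,C$ independent of $j$. Moreover, almost surely as $t\to\infty$,
\[
\boxed{\;K_j(t)=\bigl(\log_{|j|+1}t\bigr)^{2+o(1)}.\;}
\]
\end{theorem}

\begin{proof}
Take $j\ge0$. All counters tend to infinity, and
$\sigma_j(M_j)\le K_j<\sigma_j(M_j+1)$. Lemma~\ref{lem:global} gives
\begin{equation}\label{eq:KM}
K_j(t)=M_j(t)^{2+o(1)}.
\end{equation}
By Corollary~\ref{cor:trials} and the Borel--Cantelli lemma, for all large $m$
we have $M_j>\kappa\log m$ or $K_j>\sqrt m$ at time $A_j(m)$. By
\eqref{eq:KM}, the second alternative eventually implies the first. Take
$m=\lfloor t\rfloor$ for $j=0$, and $m=\lfloor K_{j-1}(t)^{1/3}\rfloor$ for
$j\ge1$. Then $A_j(m)\le t$ for large $t$, by Lemma~\ref{lem:global}. Hence,
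eventually,
\[
M_0(t)\ge\frac\kappa4\log t,
\qquad
M_j(t)\ge\frac\kappa4\log K_{j-1}(t),\quad j\ge1 .
\]

For the upper bounds, let $j\ge1$ and use \eqref{eq:maximum} with $b=j-1$.
Since $\ell_j\to\infty$, we eventually have $\ell_j<\ell_{j-1}$, and hence
$K_j(t)<K_{j-1}(t)$. The same holds with $j+1$ in place of $j$. We may thus
take $x=K_{j-1}(t)$ in \eqref{eq:compress}, which gives
$M_j(t)\le C_2\log K_{j-1}(t)$. Lemma~\ref{lem:runs} provides the bound on
$M_0$. Finally, $\log K_{j-1}(t)=(2+o(1))\log M_{j-1}(t)$ by \eqref{eq:KM},
and both assertions follow by induction on $j$.
\end{proof}

Each synapse therefore takes exactly one logarithm of the spike count, and the
diffusive motion of the threshold then squares the result. Spikes returning
from more distant neurons do not alter these orders of magnitude.

\section{Bounded propagation in the superdiffusive regime}

For $3/4<p<1$, the limit
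\[
\Xi_j=\lim_{k\to\infty}\frac{W_j(k)}{k^{a}}
\]
exists almost surely \cite{Bercu} and has a positive density on $\mathbb R$
\cite[Theorem~1.3]{GLR}. Let $\epsilon_j\in\{+,-\}$ be its sign. These signs
are i.i.d., and both values have positive probability. Call a word
$\epsilon_0\cdots\epsilon_j$ \emph{admissible} if it contains neither
${+}{+}$ nor ${+}{-}{+}$ as a block of consecutive letters. In this section,
$O(\cdot)$ and $\asymp$ refer to $t\to\infty$ and allow random constants.

\begin{theorem}\label{thm:super}
Let $\alpha,\gamma,\eta>0$ and $3/4<p<1$, and start the network on $\mathbb Z$
at rest.
\begin{enumerate}
\item[(a)] For every $n\ge1$, $\Prob(R(\infty)\ge n)\le Ce^{-cn}$.
\item[(b)] Almost surely, if a neuron $j\ge0$ fires infinitely often, then
$\epsilon_0\cdots\epsilon_j$ is admissible and, with $d$ the number of plus
signs in this word,
\[
K_j(t)\asymp
\begin{cases}
t,&d=0,\\
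(\log_dt)^{1/(2p-1)},&d\ge1 .
\end{cases}
\]
\item[(c)] For almost every realization of the walks for which
$\epsilon_0\cdots\epsilon_j$ is admissible, neuron $j$ fires infinitely often
with positive conditional probability.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\epsilon_b=+$, then $\sum_kr^{h(W_b(k))}<\infty$. By
Lemma~\ref{lem:doublet}, such a neuron almost surely starts only finitely many
$i$-doublets, for each $i$.

\medskip\noindent
\textbf{Step 1: The range is finite.}
Fix $b\ge1$ and condition on the past at the first spike of $b-1$, when it
occurs. The neurons $b,b+1,b+2$ have not yet fired. Consider the modified
system in which $b+2$ is forbidden to fire. For a large constant $C$, with
probability at least $c$,
\[
\sum_kr^{h(W_b(k))}\le C
\qquad\text{and}\qquad
W_{b+1}(s_*)=s_* .
\]
Given such walks, Lemma~\ref{lem:doublet} shows that $b$ never starts a
$(b+1)$-doublet with probability at least
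$\prod_k(1-r^{h(W_b(k))})\ge c$. In that case $V_{b+1}\le1$ at all times, so
$b+1$ cannot fire from level $s_*$. It then fires at most $s_*-1$ times.

In the stack construction, these events are independent of
\[
\Bigl\{E_{b+2,1}>\sum_{1\le u<s_*}\Lambda_{b+1,b+2,u}\Bigr\},
\]
which has a fixed positive probability. When all of them occur, $b+2$ never
fires in the original system either. Thus $b+2$ never fires with conditional
probability at least $c$. Using $b=1,4,7,\ldots$ proves (a).

\medskip\noindent
\textbf{Step 2: Upper bounds on the spike counts.}
Fix $0\le j<n$ and forbid all neurons beyond $n$ to fire. On
$\{R(\infty)\le n\}$ this changes nothing. After a spike of $j+1$, with
conditional probability at least $(\gamma/(1+\gamma))^n$, the leak clock of
each of $j+2,\ldots,n$ rings before its firing clock. None of $j+1,\ldots,n$
can then fire before the next spike of $j$. By the strong law for bounded
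martingale differences, if $j+1$ fires infinitely often, a positive lower
proportion of its interspike intervals contain a spike of $j$. In view of (a),
almost surely,
\begin{equation}\label{eq:linear}
K_{j+1}(t)=O(K_j(t))\qquad\text{for every }j\ge0 .
\end{equation}
In particular, if $j$ fires infinitely often, so do $0,\ldots,j-1$. If
moreover $\epsilon_j=+$, then $M_j\asymp K_j^a$. Lemma~\ref{lem:runs} and
\eqref{eq:linear} give
\begin{equation}\label{eq:plus}
K_j(t)^a=O(\log K_{j-1}(t))\quad\text{if }j\ge1,
\qquad
K_0(t)^a=O(\log t)\quad\text{if }j=0 .
\end{equation}
In all cases $K_0(t)=O(t)$.

\medskip\noindent
\textbf{Step 3: Admissibility is necessary.}
Suppose that $b\ge1$ fires infinitely often and $\epsilon_b=+$. At its spikes,
the required potential is of order $K_b^a$. By \eqref{eq:runs} and
\eqref{eq:linear}, neuron $b+1$ supplies only $O(\log K_b)$ of it. Hence there
are infinitely many disjoint time intervals in which $b-1$ fires at least
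three times while $b$ does not fire and its leak clock does not ring. Thus
$b-1$ starts infinitely many $b$-doublets, and $\epsilon_{b-1}=-$. If $b\ge2$,
then $b-1$ needs an input from $b-2$ between any two of these three spikes.
So $b-2$ also starts infinitely many $b$-doublets, and $\epsilon_{b-2}=-$.

\medskip\noindent
\textbf{Step 4: Lower bounds on the spike counts.}
The origin fires infinitely often by Corollary~\ref{cor:trials}. If
$\epsilon_0=+$, that corollary, the Borel--Cantelli lemma and
$M_0\asymp K_0^a$ give $\log t=O(K_0(t)^a)$.

Now condition on the walks. Say that a neuron of sign $-$ is \emph{settled}
once the current and all future positions of its walk are below $s_*$. If
$j\ge1$ is settled, then after each spike of $j-1$ it fires before the next
one with conditional probability at least $1/(2+\gamma)$. The martingale
strong law gives $K_{j-1}=O(K_j)$. In the same way, $t=O(K_0(t))$ if
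$\epsilon_0=-$.

Next let $j\ge1$ and $\epsilon_j=+$. Suppose that $j-1$ fires infinitely often
and that $j-1$, as well as $j-2$ if $j\ge2$, has sign $-$ and eventually
settles. From then on, Lemma~\ref{lem:burst} applies to neuron $j-1$ at each
of its spikes. Among the next $m$ of these spikes, start a trial at every
$(H+1)$th one, where $H=h(\kappa\log m)$. As long as $M_j\le\kappa\log m$,
each trial produces a spike of $j$ with conditional probability at least
$\theta_0^H$. The binomial estimate in the proof of
Corollary~\ref{cor:trials} shows that, almost surely for large $m$, either
$M_j>\kappa\log m$ or $K_j>\sqrt m$ after these $m$ spikes. Thus $j$ fires
infinitely often and $\log K_{j-1}=O(K_j^a)$.

\medskip\noindent
\textbf{Step 5: Conclusion.}
If $j$ fires infinitely often, then its word is admissible by Steps~2 and~3,
and every neuron of sign $-$ in $\{0,\ldots,j\}$ settles. Combining Step~4
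with \eqref{eq:linear} and \eqref{eq:plus}, we find for $1\le i\le j$ that
\[
K_i\asymp K_{i-1}\quad\text{if }\epsilon_i=-,
\qquad
K_i\asymp(\log K_{i-1})^{1/a}\quad\text{if }\epsilon_i=+ .
\]
The same holds for $i=0$ with $t$ in place of $K_{i-1}$. This proves (b).

For (c), note that neuron $0$ can be made to fire by sufficiently many inputs
followed by a ring of its firing clock. Inductively, neuron $i$ can be made to
fire by sufficiently many spikes of $i-1$ followed by such a ring. Given the
walks, some finite sequence of inputs and of rings at $0,\ldots,j$ therefore
settles all neurons of sign $-$ in $\{0,\ldots,j\}$. This sequence has
positive probability. If the word is admissible, Step~4 then shows
successively that $0,\ldots,j$ fire infinitely often.
\end{proof}

\section{Discussion}

For $0<p<1$ and positive $\alpha,\gamma,\eta$, a sustained local stimulus
reaches the whole line exactly when $p\le3/4$. In this regime the parameters
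affect only the tight correction to $\log^*t$. A stronger stimulus, weaker
leakage or a smaller threshold coefficient leaves the leading term unchanged.
For $p>3/4$, a neuron whose threshold escapes upward eventually emits only
isolated spikes. Two sensitive neurons are needed to turn these back into
bursts, which explains the two forbidden blocks in Theorem~\ref{thm:super}.

These results complement those of \cite{NPS}, where memory is seen to reduce
firing over time under homogeneous input. Under local input, the same
mechanism also confines activity in space. The time scales involved are far
beyond the reach of direct simulation, in which the front would be expected to
appear stationary after an initial avalanche, even for $p\le3/4$.

The proofs use the one-dimensional geometry, the bounded firing rate and the
complete reset at leakage times. They do not identify the constants in
Theorem~\ref{thm:profile}, the analogous exponents at $p=3/4$, or a limiting
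law for $R(\tow(n))-n$.

\end{document}
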